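# Robust Inventory Management: The Price of Not Knowing the Average Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust inventory model of Wagner (2018), the demand rate lies in $[a,b]$, and a strong-law constraint confines its time average to $[\mu_a,\mu_b]$. We ask what it is worth to know this constraint. We consider $n$ equally spaced reviews, continuous ordering, backlogging, zero lead time, and settlement of the final inventory at purchase cost. Policies are judged by their cost on a single worst-case demand path. We first derive the limiting minimax cost per review cycle in closed form, over all adaptive policies, together with a stationary policy that attains it. When the average is known exactly, we also find the logarithmic second-order term, except at finitely many values of the average. We then compare a manager who knows only $a$ and $b$ with the minimax cost of one who is told the realized average in advance. If $a>0$, the least worst-case regret is $(\beta^*+o(1))\ln n$ in normalized units, for an explicit constant $\beta^*$. It is attained by substituting the running average into our closed form, so the average constraint need not be specified or repaired. If $a=0$, the regret is linear in $n$.

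**Keywords:** inventory management • robust optimization • optimal control • minimax regret

## 1. Introduction

Wagner (2018) studies a manager who can order at any time but observes demand only at review epochs. The demand rate belongs to

$$\Omega=\Big\{d:\ a\le d(t)\le b\ \ \forall t\in[0,T],\quad \mu_a\le \frac1T\int_0^T d(t)\,dt\le\mu_b\Big\}.$$

The second constraint imitates the strong law of large numbers. It also creates a difficulty, since observed demand may contradict it. Wagner responds by projecting the observations or by choosing new parameters.

In this paper we ask whether the constraint has to be specified at all. Can one policy do nearly as well, on every demand path with rates in $[a,b]$, as the best guarantee available to a manager who knew that path's average?

The benchmark in this question is the value of the *anticipatory* problem, in which each decision accounts for later reviews. Wagner reports that closed forms for anticipatory models were intractable, and uses rolling horizons instead. We therefore first solve the anticipatory problem asymptotically, and then answer the question.

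### 1.1. Literature Review

Bertsimas and Thiele (2006), Mamani et al. (2017), and Wagner (2018) protect each cost constraint separately. We charge all costs to one demand path, as do Bienstock and Özbay (2008) and Gorissen and den Hertog (2013).

For this criterion, Bertsimas et al. (2010) prove that affine policies are optimal when demands lie in separate intervals. A constraint on the average destroys that product structure. Xin and Goldberg (2022) obtain an explicit minimax policy for martingale demand with given mean and support, with one order per period. In continuous time, Ben-Gigi et al. (2026) optimize over affine controllers for fluid networks observed at fixed epochs. Prak et al. (2015) study periodic review with continuous ordering under a known demand distribution. Pausing orders before a review, which our policy also does, appears in their work.

Our regret analysis borrows from online learning. Keeping the average cost below a concave function of the average outcome is an approachability problem (Blackwell 1956). The link between curvature, martingale adversaries, and logarithmic regret is developed by Takimoto and Warmuth (2000) and Abernethy et al. (2009). Bray (2019) obtains logarithmic terms from the fluctuations of a remaining budget. Hihat et al. (2023) show that vanishing demand can force linear regret against fixed stock levels.

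These results do not determine the minimax value on $\Omega$, or the regret against it. Our main new step is an explicit saddle point for one review cycle, including the cost of the stock that it leaves behind.

### 1.2. Contributions

For the model of Section 2 we prove the following results, which to our knowledge are new.

1. The minimax cost on $\Omega$ is $n\Phi(p^*)-O(\ln n)$, where the function $\Phi$ and the point $p^*$ are explicit. A stationary policy guarantees $n\Phi(p^*)$ (Theorem 1).
2. When the average is known exactly, the logarithmic term has an explicit coefficient at all but finitely many averages (Theorem 2).
3. Not knowing the average costs $(\beta^*+o(1))\ln n$ if $a>0$ (Theorem 3), and $\Theta(n)$ if $a=0$ (Theorem 4).
4. Under our criterion, Wagner's rolling-horizon strategies can cost an arbitrarily large multiple of the optimum (Proposition 1).

### 1.3. Paper Outline

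Section 2 states the model and Section 3 solves one cycle. Section 4 treats the full horizon, and Section 5 compares strategies. The algebraic verification and one longer argument are in the appendix.

## 2. The Anticipatory Model

Let $0\le a<b$, and let $h,s>0$ be the holding and shortage cost rates. Inventory $I(t)$ starts at zero, and the horizon consists of $n$ equal cycles. At the start of each cycle, a deterministic policy uses past demand to fix that cycle's orders. Orders are nonnegative, arrive immediately, and may include impulses.

As in Veinott (1965), the final stock or backlog is settled at the purchase price $c$. Total cost is then $c\int_0^T d(t)\,dt+J$, where

$$J=\int_0^T f(I(t))\,dt,\qquad f(x)=\max\{hx,-sx\}.$$

Thus $J$ is the excess cost over ordering exactly the demand.

We choose units so that

$$T=n,\qquad b-a=1,\qquad s+h=1.$$

To recover costs in the original units, multiply by $(s+h)(b-a)(T/n)^2$.

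Within a cycle, write cumulative demand as $at+X(t)$ for $t\in[0,1]$. The *net demand* $X$ satisfies $X(0)=0$ and $0\le X'\le1$. We always write $e=X(1)$.

Inventory in the cycle is $y(t)-X(t)$, where $y$ is the manager's *plan*. From opening inventory $x$, a plan is feasible if

$$y(0)\ge x\quad\text{and}\quad y(t)+at\ \text{ is nondecreasing}.\tag{1}$$

The next opening inventory is $x'=y(1)-e$.

Let $\bar p_k$ be the average net demand over the first $k$ cycles. Then $\Omega$ requires $\bar p_n\in[p_a,p_b]$, where $p_a=\mu_a-a$, $p_b=\mu_b-a$, and $0\le p_a\le p_b\le 1$. Define

$$V_n(p)=\inf_{\text{policies}}\ \sup_{d:\ \bar p_n=p}J,\qquad R_n=\inf_{\text{policies}}\ \sup_{d}\ \big[J-V_n(\bar p_n)\big].$$

Both suprema are restricted to rates in $[a,b]$. The regret $R_n$ is the price of not knowing the average. Constants in $O(\cdot)$ depend only on $a,s,h$ unless otherwise indicated.

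**Convention.** In these coordinates $a$ appears only in (1), which weakens as $a$ grows. If $a>s/h$, we replace $(a,b)$ by $(s/h,1/h)$ throughout Sections 3 and 4 and the appendix, keeping $p_a,p_b$ unchanged. Our policies remain feasible. Our lower bounds also remain valid, because their proofs for $a=s/h$ do not use (1). Hence we may assume $ha\le s$.

## 3. Robust Ordering in One Review Cycle

Opening stock $x$ incurs a holding cost even if it is sold at the maximum rate $b$. That cost is

$$W(x)=\frac{h(x^+)^2}{2b}.$$

We charge it to the cycle that leaves the stock, and study

$$C(y,X)=\int_0^1 f(y-X)\,dt+W(y(1)-e).$$

### 3.1. The Closed Form

Define the breakpoints

$$\theta_1=h\sqrt{\frac{a}{sb}},\qquad \theta_2=\sqrt{\frac{h}{1+sb}},\qquad \theta_3=\frac{h}{h+\sqrt{sha}}.$$

They satisfy $\theta_1\le h\le\theta_2\le\theta_3$, each inequality being equivalent to $ha\le s$. For $p\in[0,1]$, define $w$ and $\Phi$ by Table 1, omitting regions of length zero.

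**Table 1.** The minimax cost per cycle.

| Region | $w$ | $\Phi(p)$ |
|---|---|---|
| I: $[0,\theta_1]$ | $h$ | $sp-\dfrac{sp^2}{2h}$ |
| II: $[\theta_1,\theta_2]$ | $\sqrt{\dfrac{h^2+s^2bp^2}{1+sa}}$ | $sp+\dfrac{h(b+1)}{2b}+\dfrac{h^2-(1+sa)w}{sb}$ |
| III: $[\theta_2,\theta_3]$ | $p$ | $\dfrac{h(b+1)(1-p)}{2b}-\dfrac{h^2(1-p)^2}{2sbp}$ |
| IV: $[\theta_3,1]$ | $\theta_3$ | $h(1-p)-\dfrac{h^2(1-p)^2}{2sb\theta_3^2}$ |

Let $u=\min\{1,p/w\}$. Let $l=(p-w)/(1-w)$ in Region IV, and $l=0$ elsewhere. Let $\nu_p$ be the distribution that selects

$$X^H(t)=\min\{t,u\}\ \text{ with probability } w,\qquad X^L(t)=(t-1+l)^+\ \text{ otherwise}.$$

Under $\nu_p$, the endpoint $e$ has mean $p$ and variance $\sigma^2(p)=(u-p)(p-l)$.

Finally, put

$$z=\frac{h(1-w)(1-l)}{sw},\qquad S(p)=\begin{cases}u\sqrt{sab},&\text{in Region I},\\ b-z,&\text{elsewhere},\end{cases}$$

and define the plan

$$y_p(t)=\min\{t,(S(p)-at)^+\}.$$

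More generally, a *ramp* is a plan $y(t)=\min\{t,(S-\alpha t)^+\}$ with $0\le\alpha\le a$ and $r=S/(1+\alpha)\in[0,1]$. It equals $t$ on $[0,r]$ and is nonincreasing on $[r,1]$. For a ramp with area $A=\int_0^1y$, define on $[0,1]$

$$H(\xi)=s\big(\xi-\tfrac12\xi^2-A\big),\qquad L(\xi)=h\big(A-\tfrac12\xi^2\big)+W(y(1)-\xi).$$

Both functions have second derivative at most $-\gamma$, where $\gamma=ha/b$.

**Lemma 1.**

1. *$\Phi$ is continuously differentiable, with $\Phi(0)=\Phi(1)=0$, $\Phi'(0)=s$, $\Phi'(\theta_2)=0$, and $\Phi'(1)=-h$. Within each region, $\kappa=-\Phi''$ is smooth and $0<\kappa\le1/(sh)$. The functions $l,u,S$ are Lipschitz, and $S$ is nondecreasing.*
2. *$X^L\le y_p\le X^H$.*
3. *Let $G_p(\xi)=\Phi(p)+\Phi'(p)(\xi-p)$. For the ramp $y_p$, we have $H\le G_p$ with equality at $u$, and $L\le G_p$ with equality at $l$. If $0<p<1$, these are the only points of equality.*

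**Proof.** The calculation is in the appendix. □

### 3.2. Structural Results

The next lemma reduces the maximization over demand paths to two scalar problems.

**Lemma 2.** *For every ramp $y$, net demand $X$, and real $\lambda$,*

$$C(y,X)-\lambda e\le\max_{0\le\xi\le1}\big[\max\{H(\xi),L(\xi)\}-\lambda\xi\big].$$

**Proof of Lemma 2.** The least and greatest net demands with endpoint $\xi$ are $(t-1+\xi)^+$ and $\min\{t,\xi\}$. Their areas are $\xi^2/2$ and $\xi-\xi^2/2$.

If $e\le y(1)$, then $X\le y$ everywhere, so $C(y,X)\le L(e)$.

Suppose $e>y(1)$. The function $y-X$ is nonnegative on $[0,r]$ and nonincreasing afterward. Hence there is $\tau\in[r,1)$ with $y\ge X$ before $\tau$ and $y\le X$ after it. Put

$$\varphi_\tau(t)=s(1-t)-\lambda-(\tau-t)^+.$$

Exchanging the order of integration gives

$$C(y,X)-\lambda e=\int_0^\tau y-sA+\int_0^1X'\varphi_\tau\ \le\ K(\tau):=\int_0^\tau y-sA+\int_0^1\varphi_\tau^+.\tag{2}$$

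Consider $K$ on all of $[0,1]$. Its derivative is $y(\tau)-|\{t<\tau:\varphi_\tau(t)>0\}|$, that is,

$$K'(\tau)=y(\tau)-\Lambda(\tau),\qquad \Lambda(\tau)=\min\Big\{\tau,\frac{(s(1-\tau)-\lambda)^+}{h}\Big\}.\tag{3}$$

If $K'(\tau_0)>0$, then $y(\tau_0)>(s(1-\tau_0)-\lambda)/h$, because $y(\tau_0)\le\tau_0$. This inequality persists after $\tau_0$, because $y'\ge-s/h$. Since also $y\ge0$, we have $K'\ge0$ after $\tau_0$.

Thus $K$ is first nonincreasing and then nondecreasing, and $K\le\max\{K(0),K(1)\}$. Finally,

$$K(0)=\max_X\Big[s\int_0^1(X-y)-\lambda X(1)\Big]=\max_\xi[H(\xi)-\lambda\xi],$$

$$K(1)=\max_X\Big[h\int_0^1(y-X)-\lambda X(1)\Big]\le\max_\xi[L(\xi)-\lambda\xi].\qquad\square$$

To *follow* a ramp $y$ from inventory $x$ means to use the feasible plan $\max\{x-at,y(t)\}$. Let $J_1$ denote the holding and shortage cost of one cycle.

**Lemma 3.** *If $x\le br$, following a ramp $y$ gives $x'=y(1)-e$ and*

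$$J_1+W(x')-W(x)\le C(y,X).\tag{4}$$

*For $y=y_p$, the condition is $x\le S(p)$. In this case $x'\le(S(p)-a)^+$ and*

$$C(y_p,X)\le G_p(e)-\tfrac\gamma2\operatorname{dist}(e,[l,u])^2.\tag{5}$$

**Proof of Lemma 3.** For $t\ge r$ we have $y(t)+at\ge br\ge x$. The plan therefore exceeds $y$ only on $[0,r]$, where the excess is $(x-bt)^+$. This adds at most $W(x)$ to the cost, proving (4).

By Lemma 1 and the bound on second derivatives,

$$H(\xi)\le G_p(\xi)-\tfrac\gamma2(\xi-u)^2,\qquad L(\xi)\le G_p(\xi)-\tfrac\gamma2(\xi-l)^2.$$

Both are at most the concave function $G_p(\xi)-\frac\gamma2\operatorname{dist}(\xi,[l,u])^2$. Apply Lemma 2 with $\lambda$ equal to the derivative of this function at $e$. This gives (5). □

We now show that no plan does better against $\nu_p$. Let $\underline W(x)=W(\min\{x,1\})$ if $a<s/h$, and $\underline W=0$ if $a=s/h$. In both cases $0\le\underline W\le1/2$.

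**Lemma 4.** *For every $x$ and every feasible plan, if $X\sim\nu_p$, then*

$$E[J_1+\underline W(x')]-\underline W(x)\ge\Phi(p).$$

**Proof of Lemma 4.** Lemma 1 gives

$$E\,C(y_p,X)=wH(u)+(1-w)L(l)=\Phi(p).$$

The convex function $F_t(\xi)=E f(\xi-X(t))$ has slope $-s$ below $X^L(t)$ and slope $h$ above $X^H(t)$. Between the two paths its slope is $h-w\le0$.

If $p$ is in Region I, or if $a=s/h$, then $w=h$ and $y_p(1)=l$. Thus $y_p(t)$ minimizes $F_t$ for every $t$ and has no terminal charge. It follows that $E\int_0^1 f(y-X)\ge\Phi(p)$ for every function $y$. This proves the lemma for $a=s/h$ without using (1).

In Regions II–IV, let $y+at$ be nondecreasing, and put $\delta=y(1)-y_p(1)$. On $[0,r]$, the value $y_p(t)=X^H(t)$ minimizes $F_t$. On $[r,1]$, the function $y_p+at$ is constant, so $y-y_p\le\delta$. Convexity gives

$$E\,C(y,X)-\Phi(p)\ge\big[(h-w)(1-r)+(1-w)W'(y_p(1)-l)\big]\delta.$$

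Here $1-r=z/b$ and $y_p(1)=1-z$. The bracket equals $[h(1-w)(1-l)-swz]/b$, which is zero. Hence, in every region, $E\,C(y,X)\ge\Phi(p)$ whenever $y+at$ is nondecreasing.

Now let $a<s/h$, take a feasible plan $y$, and set $\tilde y(t)=\min\{y(t),t\}$. Then $\tilde y+at$ is nondecreasing. Since $X(t)\le t$,

$$f(y-X)=f(\tilde y-X)+h(y-t)^+.$$

By (1), the last term integrates to at least $h\int_0^1(x-bt)^+dt\ge\underline W(x)$. Also $\underline W(x')\ge W(\tilde y(1)-e)$, because $\tilde y(1)\le1$. Applying the preceding bound to $\tilde y$ completes the proof. □

Suppose demand is drawn from $\nu_{q}$ over consecutive cycles up to a stopping time, with each $q$ determined by the past. Summing Lemma 4 over those cycles gives, for every policy,

$$E J\ge E\sum\Phi(q)-\tfrac12.\tag{6}$$

## 4. Dynamic Robust Inventory Management

### 4.1. The Average Constraint Is Known

**Theorem 1.** *Let $p^*$ be the point of $[p_a,p_b]$ nearest to $\theta_2$. Following $y_{p^*}$ in every cycle gives $J\le n\Phi(p^*)$ for all $d\in\Omega$. Every policy satisfies*

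$$\sup_{d\in\Omega}J\ \ge\ n\Phi(p^*)-\frac{1+\ln n}{8sh}-\frac32.$$

**Proof of Theorem 1.** The condition $x\le S(p^*)$ holds initially and is preserved. Summing (4) and (5) gives $J\le nG_{p^*}(\bar p_n)$. Since $p^*$ maximizes $\Phi$ on $[p_a,p_b]$, this is at most $n\Phi(p^*)$.

For the lower bound, we deliver total net demand exactly $np^*$. With $j$ cycles left, write the undelivered amount as $jq_j$. As long as $1\le jq_j\le j-1$, draw the next cycle from $\nu_{q_j}$. Then

$$q_{j-1}=q_j-\frac{e-q_j}{j-1}\in[0,1].\tag{7}$$

When the condition first fails, deliver the remainder at a constant rate. At that time $j\Phi(q_j)\le1$, because $\Phi(q)\le\min\{sq,h(1-q)\}$.

Before stopping, the bounds $\kappa\le1/(sh)$ and $\sigma^2\le1/4$ give, conditionally on the past,

$$\Phi(q_j)\ge j\Phi(q_j)-E[(j-1)\Phi(q_{j-1})]-\frac1{8sh(j-1)}.\tag{8}$$

Sum (8) and apply (6). □

### 4.2. Discussion of Theorem 1

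The policy clears any backlog at the review. It then keeps pace with the fastest possible demand until the supply for the cycle, including opening stock, reaches $S(p^*)$. At that point it stops. It resumes at rate $a$ only if even the slowest demand has used that supply. When the true $a$ exceeds $s/h$, a constant order stream of rate $a-s/h$ is added to this description.

In the original units, the threshold between these cases is $a/b=s/(s+h)$. At or above it, our lower bounds would hold even if stock could be returned freely.

The logarithm in Theorem 1 cannot be removed. Call $p$ *regular* if it is interior to a region, and define

$$\beta(p)=\kappa(p)\sigma^2(p),\qquad \beta^*=\sup_{p\text{ regular}}\beta(p)\in(0,\infty).$$

Formulas for $\kappa$ are in Table A.1. For $a\ge s/h$, they give $\beta=s^2u^2$ in Region I and $\beta=h^2(1-l)^2$ in Region IV. In that case $\beta^*=\max\{s,h\}^2$.

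**Theorem 2.**

1. *Uniformly in $p\in[0,1]$,*
$$n\Phi(p)-\tfrac12\beta^*\ln n-O(1)\le V_n(p)\le n\Phi(p).$$
2. *Uniformly on compact sets of regular points,*
$$V_n(p)=n\Phi(p)-\big(\tfrac12\beta(p)+o(1)\big)\ln n.$$

**Proof of Theorem 2.** The upper bound in part 1 is Theorem 1. The upper bound in part 2 is proved in the appendix.

For the lower bounds, let $M$ be a Lipschitz function with $M\ge\kappa$, and use the demand (7) with $q_n=p$. Constants may depend on $M$. By Taylor's theorem, the amount subtracted at the end of (8) can be replaced by

$$\frac{M(q_j)\sigma^2(q_j)}{2(j-1)}+O(j^{-2}).$$

The stopped sequence $q_n,q_{n-1},\dots$ is a martingale, so $E(q_j-p)^2\le\sum_{i\ge j}i^{-2}=O(1/j)$. Since $M\sigma^2$ is Lipschitz, replacing $q_j$ by $p$ above causes an expected error $O(j^{-3/2})$. Therefore

$$V_n(p)\ge n\Phi(p)-\tfrac12M(p)\sigma^2(p)\ln n-O(1).$$

For part 2, choose $M$ equal to $\kappa$ on the compact set. For part 1, choose

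$$M^*(p)=\frac{\beta^*}{\max\{\sigma^2(p),\,sh\beta^*\}}.$$

This function is Lipschitz, with $M^*\ge\kappa$ and $M^*\sigma^2\le\beta^*$. □

### 4.3. The Average Constraint Is Not Known

Suppose $a>0$, and fix an integer $k_0\ge\max\{1,\operatorname{Lip}(S)/a\}$. The *running-average policy* follows $y_0$ for the first $k_0$ cycles. At each review $k\ge k_0$, it follows $y_{\bar p_k}$. It uses neither $\mu_a$, $\mu_b$, nor $n$.

**Theorem 3.** *If $a>0$, the running-average policy satisfies, for every demand path with rates in $[a,b]$,*

$$J\le n\Phi(\bar p_n)+\tfrac12\beta^*\ln n+O(1)\le V_n(\bar p_n)+\beta^*\ln n+O(1).$$

*The constant is optimal: $R_n=(\beta^*+o(1))\ln n$.*

**Proof of Theorem 3.** *Upper bound.* The first $k_0$ cycles cost $O(1)$ and leave no stock. For $k\ge k_0$,

$$S(\bar p_{k+1})\ge\Big(S(\bar p_k)-\frac{\operatorname{Lip}(S)}{k+1}\Big)^+\ge(S(\bar p_k)-a)^+.$$

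Hence Lemma 3 applies in every cycle.

Fix $k\ge k_0$ and write $p=\bar p_k$, so that $\bar p_{k+1}=p+(e-p)/(k+1)$. Taylor's theorem gives

$$D_k:=(k+1)\Phi(\bar p_{k+1})-k\Phi(p)\ge G_p(e)-\frac{M^*(p)(e-p)^2}{2(k+1)}-O(k^{-2}).$$

We use the identity

$$(e-p)^2=\sigma^2(p)+(l+u-2p)(e-p)+(e-l)(e-u).\tag{9}$$

Its last term is at most $\Delta=\operatorname{dist}(e,[l,u])$. Put $\psi(p)=\frac12M^*(p)(l+u-2p)$. By (5),

$$C(y_p,X)-D_k\le\frac{\beta^*}{2(k+1)}+\psi(p)(\bar p_{k+1}-\bar p_k)+\Big[\frac{M^*(p)\Delta}{2(k+1)}-\frac{\gamma\Delta^2}2\Big]+O(k^{-2}).$$

Since $\gamma>0$, the bracket is at most $O(k^{-2})$. Since $\psi$ is Lipschitz, the second term equals $\int_{\bar p_k}^{\bar p_{k+1}}\psi+O(k^{-2})$, and these integrals telescope to a bounded quantity. Summing and using (4) proves the first inequality. The second follows from Theorem 2(1).

*Lower bound.* Fix a regular $p$, a small $\rho>0$, and an integer $k_1\ge\rho^{-3}$. Constants may now depend on $p$. Use constant net rate $p$ for $k_1$ cycles. At each review $k\ge k_1$, draw the next cycle from $\nu_{\bar p_k}$.

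Then $(\bar p_k)_{k\ge k_1}$ is a martingale with variance at most $1/k_1$. For each such $k$, we therefore have $|\bar p_k-p|\le\rho$ with probability at least $1-\rho$.

By Jensen's inequality, $E[D_k\mid\text{past}]\le\Phi(\bar p_k)$. When $|\bar p_k-p|\le\rho$, Taylor's theorem improves this by $(\beta(p)-O(\rho))/(2(k+1))$. Thus (6) gives, for every policy,

$$E[J-n\Phi(\bar p_n)]\ge\big(\tfrac12\beta(p)-O(\rho)\big)\ln n-O_\rho(1).$$

The difference $n\Phi-V_n$ is always nonnegative. Applying Theorem 2(2) on $[p-\rho,p+\rho]$ gives

$$E[n\Phi(\bar p_n)-V_n(\bar p_n)]\ge\big(\tfrac12\beta(p)-O(\rho)-o(1)\big)\ln n.$$

Add the two bounds and divide by $\ln n$. Let $n\to\infty$, then $\rho\to0$, and take the supremum over $p$. □

By Theorems 1 and 3, when $a>0$ the same policy is within $O(\ln n)$ of minimax for every interval $[\mu_a,\mu_b]$ simultaneously. The assumption $a>0$ lets stock drain faster than the target $S(\bar p_k)$ falls. Without it the conclusion fails.

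**Theorem 4.** *If $a=0$, then $shn/32-1/2\le R_n\le n\Phi(\theta_2)$.*

**Proof of Theorem 4.** The upper bound follows from Theorem 1 with $[p_a,p_b]=[0,1]$.

For the lower bound, run any policy against $d\equiv b=1$, and consider its plans at the reviews $0\le k<hn/4$. These plans are nondecreasing, because $a=0$.

If all of them have $y(1)\le1/2$, each of these cycles costs at least $s/8$. Since $V_n(1)=0$, the regret is at least $shn/32$.

Otherwise, some such review $k$ has $y(1)>1/2$. Let demand stop permanently at time $k$. Inventory exceeds $1/2$ from time $k+1$ onward, whereas $V_n(k/n)\le n\Phi(k/n)\le sk$. The regret is at least $h(n-k-1)/2-sk\ge hn/4-1/2$. □

## 5. A Comparison with Rolling-Horizon Strategies

In this section $a$ is the actual normalized lower bound. We consider Wagner's three dynamic strategies with $c=0$, since terminal settlement makes purchases a sunk cost. They are optimal for his per-constraint subproblems. Here we evaluate their realized cost $J$.

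**Proposition 1.** *Fix $p\in[p_a,p_b]\cap(0,1)$. Each of the three strategies has*

$$\sup_{d\in\Omega}J\ge\frac{sh}2\Big(1+\frac{(1-p)s}{a+s}\Big)n-O_p(1).$$

**Proof of Proposition 1.** For large $n$, use rate $b$ for $\lfloor np\rfloor-1$ cycles, then rate $a$ for $\lfloor n(1-p)\rfloor-1$ cycles. Finish at the constant rate that makes $\bar p_n=p$. This path lies in $\Omega$, so no projection occurs.

Except in the last $O_p(1)$ cycles, each strategy's uncertainty set permits both $X=0$ and $X=t$ in the current cycle. Lemmas 2 and 3 of Wagner (2018) then prescribe cumulative supply $\max\{x,(sb+ha)t\}$, which is the plan $\max\{x-at,st\}$.

Each such high-demand cycle starts without stock and costs $sh/2$. Each such low-demand cycle after the first starts at $x=s$ and costs

$$h\int_0^1\max\{s-at,st\}\,dt=\frac{sh}2\Big(1+\frac s{a+s}\Big).$$

Summing proves the bound. □

The coefficient of $n$ is at least $sh/2$, while $\Phi$ vanishes at $0$ and $1$. For $p_a=p_b=p$, the asymptotic ratio to the optimum is therefore unbounded as $p$ approaches either endpoint.

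Table 2 evaluates the formulas for the parameters of Wagner's Section 5.1, namely $a=0.5$, $b=1.5$, $s=2$, and $h=1$. His experiment uses $\mu=1$.

**Table 2.** Limiting worst-case cost per cycle in normalized units, with $\mu_a=\mu_b=\mu$.

| $\mu$ | 0.6 | 0.8 | 1.0 | 1.2 | 1.4 |
|---|---|---|---|---|---|
| Supply level $S$ | 0.212 | 0.604 | 1.000 | 1.200 | 1.400 |
| Minimax cost $\Phi$ | 0.0567 | 0.1112 | 0.1111 | 0.0800 | 0.0311 |
| Rolling-horizon lower bound | 0.1683 | 0.1556 | 0.1429 | 0.1302 | 0.1175 |
| Ratio | 2.97 | 1.40 | 1.29 | 1.63 | 3.78 |

## 6. Conclusion

Average demand determines the leading term of the minimax cost, but when $a>0$ the manager need not know it in advance. The running average achieves the least possible regret, including its leading constant. When demand can stop completely, advance knowledge has a value proportional to the horizon.

Our guarantees assume that the rate bounds hold and that reviews are equally spaced. We do not treat violations of those bounds or the choice of review times.

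## Appendix A. Auxiliary Proofs

**Proof of Lemma 1.** The function $w$ is continuous, nondecreasing, and at least $h$. Hence $0\le z\le v$, where $v=1-l$. The assertions about $l,u,S$ follow from their formulas, which agree at the breakpoints. Differentiating Table 1 gives Table A.1.

**Table A.1.** Derivatives of $\Phi$.

| Region | $\lambda=\Phi'(p)$ | $\kappa(p)$ |
|---|---|---|
| I | $s(1-u)$ | $s/h$ |
| II | $s(1-u)$ | $sh^2/((1+sa)w^3)$ |
| III | $(sz^2+2hz-h(b+1))/(2b)$ | $h^2/(sbp^3)$ |
| IV | $-h+h(av+z)/b$ | $h^2/(sb\theta_3^2)$ |

At $\theta_1$ we have $w=h$ and $z=1$. At $\theta_2$ we have $u=1$ and $sz^2+2hz=h(b+1)$. At $\theta_3$ we have $v=1$ and $sz^2=ha$. These identities show that $\Phi$ and $\lambda$ agree across the breakpoints, and part 1 follows.

For part 3, we show that the line of slope $\lambda$ through $(l,L(l))$ supports $L$ at $l$ and $H$ at $u$. The first-order condition for $H$ holds because either $\lambda=s(1-u)=H'(u)$, or $u=1$ and $\lambda\le0=H'(1)$.

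In Region I, $y_p(1)=0$ and $A=S^2/(2ab)=su^2/2$. Thus

$$H(u)-\lambda u=shu^2/2=L(0),\qquad L'(0)=0\le\lambda.$$

In the other regions, $y_p(1)=1-z$ and $A=\frac12-z^2/(2b)$. Therefore

$$H(u)=\frac{sz^2}{2b}-\frac{s(1-u)^2}2,\qquad L(l)=hv-\frac{h(av^2+2vz)}{2b},\qquad L'(l)=-h+\frac{h(av+z)}b.$$

- In Region II, the equality $H(u)-\lambda u=L(0)$ is equivalent to $(h+sz)^2+s^2bu^2=1+sa$. This is the definition of $w$, since $h+sz=h/w$ and $u=p/w$. Also $L'(0)\le0\le\lambda$.
- In Region III, $\lambda=H(1)-L(0)$ and $\lambda-L'(0)=(sz^2-ha)/(2b)\ge0$.
- In Region IV, $\lambda=L'(l)$ and $sz^2=hav^2$. Hence $L(l)+\lambda v=hav^2/(2b)=H(1)$.

Since $H$ and $L$ are concave, the line supports both. Substitution gives $L(l)+\lambda(p-l)=\Phi(p)$ in each region, so the line is $G_p$.

The contact points are unique by strict concavity, except possibly for $L$ when $a=0$. In that case only Regions II and III occur, and the formulas give $L'(0)<\lambda$ for $0<p<1$.

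For part 2, we have $l\le y_p(1)$, which implies $X^L\le y_p$. The inequality $y_p\le X^H$ follows from $r\le u$. This is immediate when $u=1$. In Regions I and II, it follows from $s(u^2/2-A)=L(0)\ge0$ and $A\ge r^2/2$. □

The upper bound in Theorem 2(2) requires a small penalty for endpoints strictly between $l$ and $u$.

**Lemma 5.** *Fix a compact set of regular points and $\rho>0$. There is $\eta>0$ such that, for every $p$ in the set and all sufficiently small $\varepsilon>0$, some ramp $y_{p,\varepsilon}$ satisfies*

$$C(y_{p,\varepsilon},X)\le G_p(e)+O(\varepsilon^2)-\eta\varepsilon\,\mathbf 1\{l+\rho\le e\le u-\rho\}$$

*for all $X$. Its parameters are within $O(\varepsilon)$ of those of $y_p$, and it equals $y_p$ if $a<s/h$. All constants are uniform on the set.*

**Proof of Lemma 5.** Use the notation of Lemma 2 with $\lambda=\Phi'(p)$, and let $g=G_p(0)$.

*Case 1: $a<s/h$.* We claim that $C(y_p,X)=G_p(e)$ implies $e\in\{l,u\}$. If $e\le y_p(1)$, this follows from $C\le L(e)$ and Lemma 1.

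Otherwise, equality in (2) requires $K(\tau)=g$ and $X'=\mathbf 1\{\varphi_\tau>0\}$ almost everywhere, with $0<\tau<1$. The function $K$ is at most $g$, and is first nonincreasing and then nondecreasing. It must therefore be constant on $[0,\tau]$ or on $[\tau,1]$.

On that interval $y_p=\Lambda$, by (3). Since $y_p$ has no piece of slope $-s/h$, either $\Lambda(t)=t$ throughout the interval or $\Lambda=0$ throughout it.

On $[\tau,1]$, the first alternative gives $y_p(1)=1$, and the second gives $\varphi_\tau\le0$ and $e=0$. Both contradict $e>y_p(1)$. On $[0,\tau]$, only the first alternative is possible. It gives $\varphi_\tau(0)\ge0$, so $\{\varphi_\tau>0\}=[0,u]$ up to endpoints. Thus $e=u$, proving the claim.

By the Arzelà–Ascoli theorem, the pairs $(p,X)$ with $l+\rho\le e\le u-\rho$ form a compact set. The continuous function $G_p(e)-C(y_p,X)$ is positive there, so it has a positive lower bound. Together with (5), this proves Case 1.

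*Case 2: $a=s/h$.* Here $S=(s-\lambda)/h$, so $y_p=\Lambda$ and $K\equiv g$. The ramp descends on $[r,u]$, where $r=u-h(u-l)$, and $y_p(1)=l$. Put $t_0=(r+u)/2$ and

$$y_{p,\varepsilon}(t)=\min\{t,(S-at+\varepsilon(t-t_0))^+\}.$$

The difference $y_{p,\varepsilon}-y_p$ equals $\varepsilon(t-t_0)\mathbf 1_{[r,u]}(t)$, apart from an $O(\varepsilon)$ error on a set of measure $O(\varepsilon)$. In particular, the area changes by $O(\varepsilon^2)$.

If $e\le y_{p,\varepsilon}(1)=l+O(\varepsilon)$, the indicator in the lemma vanishes for small $\varepsilon$. With $L$ still referring to $y_p$,

$$C(y_{p,\varepsilon},X)\le L(e)+O(\varepsilon^2+\varepsilon|e-l|)\le G_p(e)+O(\varepsilon^2),$$

because $L(e)\le G_p(e)-\gamma(e-l)^2/2$.

Otherwise (2) applies, with $K$ replaced by

$$K_\varepsilon(\tau)=g-\tfrac\varepsilon2(\tau-r)^+(u-\tau)^++O(\varepsilon^2).$$

This proves the bound when the indicator vanishes.

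Suppose finally that $l+\rho\le e\le u-\rho$. The measure $e_\tau=|\{\varphi_\tau>0\}|$ equals $u-(\tau-r)/h$, truncated to $[l,u]$. If $|e-e_\tau|\le\rho/2$, both $\tau-r$ and $u-\tau$ are at least $h\rho/2$, and $K_\varepsilon$ supplies the penalty.

If $|e-e_\tau|>\rho/2$, the slack in (2) is

$$\int_0^1|\varphi_\tau|\,\big|X'-\mathbf 1\{\varphi_\tau>0\}\big|\,dt\ge\frac{sh\rho^2}{32}.$$

Indeed, the second factor integrates to at least $\rho/2$. Since $\varphi_\tau$ has slopes $h$ and $-s$, the set where $|\varphi_\tau|\le sh\rho/8$ has measure at most $\rho/4$. □

**Proof of the upper bound in Theorem 2(2).** Fix $p$ in the compact set and a small $\rho>0$. Let

$$N=[p-\rho,p+\rho],\qquad m'=\min_N\kappa,\qquad m=(1-\rho)m'=\kappa(p)-O(\rho).$$

Take $\eta$ from Lemma 5, applied to the closed $\rho$-neighborhood of the compact set. All estimates below are uniform in $p$.

Let $\chi(q)$ be $q-p$ truncated to $[-\rho,\rho]$, and define the concave function

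$$\Psi(q)=G_p(q)-m\chi(q)(q-p)+\tfrac12m\chi(q)^2.$$

Then $\Psi(p)=\Phi(p)$ and $\Psi'(q)=\Phi'(p)-m\chi(q)$. There is a unique $\tilde p\in N$ with $\Phi'(\tilde p)=\Psi'(q)$, and it is nondecreasing and 1-Lipschitz in $q$. Using $\Phi(\tilde p)\le G_p(\tilde p)-m'(\tilde p-p)^2/2$ and completing the square gives

$$G_{\tilde p}(q)\le\Psi(q)-\tfrac12\rho m\chi(q)^2.\tag{A.1}$$

*The policy.* Let $j_0$ be a large constant depending on $\rho$. With $j>j_0$ cycles left and remaining net demand $jq$, follow $y_{\tilde p,\varepsilon}$ with $\varepsilon=m/(2\eta(j-1))$. In the last $j_0$ cycles use the plan $x-at$, at total cost $O_\rho(1)$. Write $q'=q-(e-q)/(j-1)$ for the next remaining average.

We check the condition $x\le br$ of Lemma 3. If $a>0$, each cycle leaves at most $(S(p)-a)^++O(\rho+\varepsilon)$. The next ramp has $br\ge S(p)-O(\rho+\varepsilon)$. Since $S(p)$ is bounded away from zero, the condition holds for small $\rho$ and large $j_0$.

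If $a=0$, the cycle leaves $S(\tilde p)-e$. Since $q'\ge q-e/(j-1)$, the next value of $S$ is at least $S(\tilde p)-\operatorname{Lip}(S)e/(j-1)$. Again the condition holds for large $j_0$.

*The cost.* Put $B_j=j\Psi(q)-(j-1)\Psi(q')$. Concavity gives

$$B_j\ge\Psi(q)+\Psi'(q)(e-q).$$

If $|q-p|\le\rho/2$, then $q'\in N$ for large $j_0$, and $m(e-q)^2/(2(j-1))$ can be added on the right.

We claim that, with $l$ and $u$ evaluated at $p$,

$$B_j-C(y_{\tilde p,\varepsilon},X)\ge\frac{m\big[\sigma^2(p)+(l+u-2p)(e-q)-O(\rho)\big]}{2(j-1)}-O_\rho(j^{-2}).\tag{A.2}$$

If $|q-p|>\rho/2$, Lemma 5 and (A.1) bound the left side below by $m\rho^3/8-O_\rho(j^{-2})$. This suffices for large $j_0$.

If $|q-p|\le\rho/2$, they bound it below by

$$\frac{m\big[(e-q)^2+\mathbf 1\{l(\tilde p)+\rho\le e\le u(\tilde p)-\rho\}\big]}{2(j-1)}-O_\rho(j^{-2}).$$

The indicator plus $(e-l)(e-u)$ is at least $-O(\rho)$, because $l$ and $u$ are Lipschitz. Identity (9) and $|q-p|\le\rho/2$ now give (A.2).

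Finally, the terms $(e-q)/(j-1)=q-q'$ telescope, as do the $B_j$. Summing (A.2) and using (4) yields

$$V_n(p)\le n\Phi(p)-\big(\tfrac12\beta(p)-O(\rho)\big)\ln n+O_\rho(1).$$

Since $\rho$ can be arbitrarily small, the result follows. □
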